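\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\overline{\sigma}}
\newcommand{\BL}{\overline{B}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ei}{\widehat e^{\,(i)}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Efficient estimation in a two-factor model when the long-term volatility reaches zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
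We study the time to maturity parameter of the two-factor HJM model of F\'eron, Gruet and Hoffmann, with two maturities observed at mesh $\Delta_n$ on a fixed interval. Their efficiency theory, at rate $\Delta_n^{1/2}$, requires volatilities bounded away from zero. Here the long-term variance is an unobserved square-root process with Feller ratio $\nu\in(0,1)$. Its Brownian motion is independent of that of the short-term factor and not perfectly correlated with that of the long-term factor. The short-term volatility is positive and H\"older continuous, and the drift is H\"older continuous of order above $(1-\nu)/2$. On the event that the variance reaches zero, we estimate the parameter at rate $\Delta_n^{1-\nu/2}$. In a driftless submodel with deterministic short-term volatility, we prove local asymptotic mixed normality at this rate. The information is carried by the local time of the variance at zero, and is strictly smaller than if the variance were observed. We construct an estimator that attains the resulting bound without knowing any nuisance parameter.
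\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and setting}

We consider the estimation of the parameter that governs the Samuelson effect in a two-factor Heath-Jarrow-Morton (HJM) model for forward prices. On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\ge0},\P)$, two log-prices follow
\begin{equation}\label{model}
X^j_t=X^j_0+\int_0^tb^j_u\,du+\int_0^te^{-\vartheta(T_j-u)}\sigma_u\,dB_u+\int_0^t\sL_u\,d\BL_u,\qquad j=1,2.
\end{equation}
The Brownian motions $B$ and $\BL$ are independent, the maturities $T_2>T_1\ge T$ are known, and $b^j,\sigma,\sL$ are unknown c\`adl\`ag adapted processes. The data are the values of $X$ at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$ and $T$ is fixed. The target is $\vartheta>0$.

F\'eron, Gruet and Hoffmann \cite{FGH} treat regular volatilities that are bounded away from zero. They estimate $\vartheta$ at rate $\Delta_n^{1/2}$, with efficient information
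\begin{equation}\label{old}
C_\vartheta\int_0^Te^{2\vartheta t}\sigma_t^2\,\frac{dt}{\sL_t^2},\qquad C_\vartheta=\frac{(T_2-T_1)^2}{(e^{\vartheta T_2}-e^{\vartheta T_1})^2}.
\end{equation}
They obtain the faster rate $\Delta_n$ by adding a third maturity. The most common model for a variance, the Cox-Ingersoll-Ross (CIR) process, reaches zero with positive probability when the Feller condition fails. On that event \eqref{old} is infinite and gives no bound. We determine the rate and the information that replace it.

Model \eqref{model} is a continuous-time regression, for which Li, Todorov and Tauchen \cite{LTT} give an adaptive efficient estimator at the usual rate. There, as in \cite{FGH}, not knowing the volatility path costs nothing asymptotically. For independent observations with an observed scale that may be small, Sarantsev \cite{Sar} shows that weighted least squares can beat the usual rate. Compton and Schramm \cite{CS} study heteroskedastic regression with unknown variances. Inference on CIR and Heston processes with observed variance and a long horizon is treated in \cite{BKT,dR}, the second paper allowing the variance to vanish. Local times as limits of high-frequency statistics of an observed diffusion are studied by Jacod \cite{J98}. Our problem has three features that these works do not cover.
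\begin{enumerate}
\item The information comes from a vanishing fraction of the increments, those on which $\sL^2$ is of order $\Delta_n$. Their positions are not observed.
\item On these increments $\sL^2$ changes by a factor of order one at each step, so the plug-in argument of \cite{FGH,LTT} is not available. The residuals form a hidden Markov model. Its hidden state is null recurrent, whereas the theory of \cite{BRR,vH} relies on an invariant probability.
\item On these increments the drift is as large as the long-term noise. In general it cannot be removed by Girsanov's theorem.
\end{enumerate}

\subsection{Main results and organisation of the paper}

We let $\sL^2$ be a square-root process with Feller ratio $\nu\in(0,1)$, whose Brownian motion is independent of $B$ and not perfectly correlated with $\BL$ (Assumption~\ref{A1}). We keep $\sigma$ positive, and ask less regularity of $\sigma$ and $b^j$ than the efficiency theorem of \cite{FGH} does (Assumption~\ref{A2}). The rates below hold on the event $\Omega_0$ that $\sL$ vanishes before $T$, which can be detected from the data.

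In Section~\ref{s:rate} we give an explicit estimator with a feasible central limit theorem at rate
\[
r_n=\Delta_n^{1-\nu/2}
\]
(Theorem~\ref{T1}). Thus every power strictly between the two rates of \cite{FGH} occurs with only two maturities. Proposition~\ref{P1} shows that the H\"older exponent $(1-\nu)/2$ for the drift cannot be lowered if the rate is to hold uniformly.

Section~\ref{s:const} defines two constants $0<\kappa<\kappa^\star$. In Section~\ref{s:eff} we prove local asymptotic mixed normality (LAMN) in a driftless submodel with deterministic $\sigma$ (Theorem~\ref{T2}). The information is
\begin{equation}\label{new}
I_\vartheta=\kappa\,C_\vartheta\int_0^Te^{2\vartheta t}\sigma_t^2\,dL_t,
\end{equation}
where $L$ is the local time of $\sL^2$ at zero. Hence $r_n$ is the optimal rate. Observing $\sL$ would replace $\kappa$ by $\kappa^\star$, so adaptation to the volatility path is impossible. We then build an estimator with conditional variance $1/I_\vartheta$ in the general model, with random $\sigma$ and $b^j$ (Theorem~\ref{T3}). Section~\ref{s:proofs} contains the proofs, and three lemmas on the square-root process are proved in the Appendix.

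\section{Construction of the estimators and convergence results}

\subsection{Rate-optimal estimation of $\vartheta$}\label{s:rate}

\subsubsection*{Construction of an estimator}
Put $U=X^1-X^2$ and $\beta=(e^{\vartheta(T_2-T_1)}-1)^{-1}$, so that $\vartheta=\psi(\beta)=\log(1+1/\beta)/(T_2-T_1)$. Then
\begin{equation}\label{reg}
dU_t=(b^1_t-b^2_t)\,dt+\sqrt{c_t}\,dB_t,\qquad dX^2_t=\beta\,dU_t+m_t\,dt+\sL_t\,d\BL_t,
\end{equation}
with $c_t=(e^{-\vartheta T_1}-e^{-\vartheta T_2})^2e^{2\vartheta t}\sigma_t^2$ and $m=b^2-\beta(b^1-b^2)$. A direct computation gives
\begin{equation}\label{delta}
c_t/\psi'(\beta)^2=C_\vartheta e^{2\vartheta t}\sigma_t^2 .
\end{equation}
Write $\Delta^n_iX=X_{t_i}-X_{t_{i-1}}$. For a trial value $y$ of $\beta$, define
\[
x_i=\Delta_n^{-1/2}\Delta^n_iU,\qquad \widehat e_i(y)=\Delta_n^{-1}(\Delta^n_iX^2-y\,\Delta^n_iU).
\]
For a sequence $e=(e_l)$, let $e^{(i)}=(e_{i+l})_l$ be its shift, and set
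\[
w(e)=\Big(1+\sum_{l=1}^9e_{-l}^2\Big)^{-1},\qquad g_0(e)=e_0\,w(e).
\]
Let $D=\lceil\log n\rceil$. Sums over $i$ run over $\cI_n=\{D+2,\dots,n-D\}$ unless stated otherwise.

We start from $\widehat\beta_0=\sum_{i=1}^n\Delta^n_iU\Delta^n_iX^2/\sum_{i=1}^n(\Delta^n_iU)^2$, which is the preliminary estimator of \cite{FGH} in the parametrisation $\beta$. We reweight it twice:
\[
\widehat\beta_{p+1}=\widehat\beta_p+\Delta_n^{1/2}\,\frac{\sum_ix_i\,g_0(\ei(\widehat\beta_p))}{\sum_ix_i^2\,w(\ei(\widehat\beta_p))},\qquad p=0,1.
\]
The estimator and the standard error of $\widehat\beta_2$ are
\[
\widehat\vartheta_n=\psi(\widehat\beta_2),\qquad
\widehat\varsigma_n=\Delta_n^{1/2}\,\frac{\big(\sum_ix_i^2\,g_0(\ei(\widehat\beta_1))^2\big)^{1/2}}{\sum_ix_i^2\,w(\ei(\widehat\beta_1))}.
\]
Statistics are set to $1$ when they are undefined.

\subsubsection*{Convergence results}

\begin{assumption}\label{A1}
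There is a three-dimensional $(\cF_t)$-Brownian motion $(B,W,W')$ such that $\BL=\varrho W+\sqrt{1-\varrho^2}\,W'$ with $|\varrho|<1$. Moreover $\sL=\sqrt v$, where
\[
dv_t=\big(\tfrac12\nu\xi^2+\lambda_t\sqrt{v_t}\big)dt+\xi\sqrt{v_t}\,dW_t,
\]
for constants $v_0\ge0$, $\xi>0$, $\nu\in(0,1)$ and a c\`adl\`ag adapted process $\lambda$.
\end{assumption}

\begin{assumption}\label{A2}
The process $\sigma$ is positive and almost surely H\"older continuous of some order $\alpha>0$. Each $b^j$ satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] it is almost surely H\"older continuous of some order $s>(1-\nu)/2$;
\item[(ii)] $\int_0^{T-h}\E[(b^j_{t+h}-b^j_t)^2]\,dt\le Ch^{2s}$ for some $s>1/2$ and all $h\in(0,T)$.
\end{enumerate}
\end{assumption}

\begin{rk}
The CIR process corresponds to $\lambda=-k\sqrt v$ with $k\ge0$. Condition (ii) is the drift condition of \cite{FGH}. Condition (i) covers every continuous It\^o semimartingale with locally bounded coefficients.
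\end{rk}

The local time of $v$ at zero, and the event of interest, are
\[
L_t=\lim_{a\downarrow0}\nu a^{-\nu}\int_0^t\ind_{\{v_u\le a\}}\,du,\qquad\Omega_0=\{L_T>0\}.
\]
The process $L$ is continuous and $dL$ is carried by the zeros of $v$, which have Lebesgue measure zero. Almost surely $\Omega_0=\{\min_{[0,T]}v=0\}$. These facts are classical for $\lambda=0$ \cite{BS,RY} and extend by Girsanov's theorem. In the CIR case $\P(\Omega_0)>0$.

\begin{thm}\label{T1}
Work under Assumptions~\ref{A1} and~\ref{A2}.
\begin{enumerate}
\item On $\Omega_0$, the ratio $\widehat\varsigma_n/r_n$ converges in probability to a finite positive random variable, and
\[
\frac{\widehat\vartheta_n-\vartheta}{|\psi'(\widehat\beta_2)|\,\widehat\varsigma_n}\to\cN(0,1)\quad\text{stably in law.}
\]
\item The indicator of $\{\sum_iw(\ei(\widehat\beta_0))>(\log n)^2\}$ converges in probability to $\ind_{\Omega_0}$.
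\end{enumerate}
\end{thm}

Some regularity of the drift is necessary.

\begin{prop}\label{P1}
Let $0<s<(1-\nu)/2$ and let $v$ be a CIR process. There are two sequences of models \eqref{model} with $c\equiv1$ and parameters $\vartheta$ and $\vartheta_n$, with the following properties. For every $n$ the data have the same law in both models, the $s$-H\"older norms of the drifts tend to $0$ in probability, and $|\vartheta_n-\vartheta|/r_n\to\infty$.
\end{prop}

\subsection{The volatility near its zeros}\label{s:const}

When $\lambda=0$, the rescaled variables
\[
R_u=v_{u\Delta_n}/\Delta_n,\qquad\eps_i=\Delta_n^{-1}\int_{t_{i-1}}^{t_i}\sL_t\,d\BL_t
\]
have dynamics that do not depend on $n$. The process $4R/\xi^2$ is a squared Bessel process of dimension $2\nu$. Given $R$, the $\eps_i$ are independent with laws $\cN(a_i,(1-\varrho^2)V_i)$, where
\[
a_i=\frac\varrho\xi\big(R_i-R_{i-1}-\tfrac12\nu\xi^2\big),\qquad V_i=\int_{i-1}^iR_u\,du.
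\]
The infinite measure $\mu(dy)=y^{\nu-1}dy$ is reversible for $R$. Let $\Q$ be the shift-invariant $\sigma$-finite law of $((R_u)_{u\in\R},(\eps_i)_{i\in\Z})$ with these dynamics and $R_0\sim\mu$. We write $\Q[\cdot]$ for the integral and $\|\cdot\|$ for the norm of $L^2(\Q)$. Define
\[
\phi=\frac{\eps_0-a_0}{(1-\varrho^2)V_0},\qquad\overline\phi=\Q[\phi\,|\,\eps],\qquad\kappa=\|\overline\phi\|^2,\qquad\kappa^\star=\|\phi\|^2 .
\]
Conditioning on the sequence $\eps$ is legitimate because $w(\eps)$ is positive and $\Q$-integrable (Lemma~\ref{L:int}). Thus $\phi$ is the location score of $\eps_0$ when $R$ is known, and $\overline\phi$ is the score when $R$ is hidden. Both constants depend only on $(\nu,\xi,\varrho)$.

\begin{prop}\label{P2}
We have $\phi\in L^4(\Q)$ and
\[
0<\kappa<\kappa^\star=\frac{2\Gamma(\nu)}{1-\varrho^2}\Big(\frac{\xi^2}2\Big)^{\nu-1}\int_0^\infty\frac{u^{1-\nu}}{(\sinh u)^\nu}\,du<\infty .
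\]
\end{prop}

\subsection{Efficient estimation of $\vartheta$}\label{s:eff}

\subsubsection*{Lower bounds}
Fix a positive deterministic H\"older function $c$, and a CIR process $v$ as in Assumption~\ref{A1} with known parameters. For $\vartheta>0$, consider \eqref{model} with
\[
X_0=0,\qquad b^1=b^2=0,\qquad\sigma_t=\sqrt{c_t}\,e^{-\vartheta t}/(e^{-\vartheta T_1}-e^{-\vartheta T_2}).
\]
The event $\Omega_0$ is ancillary. Let $\P^n_\vartheta$ be the law of the data conditional on $\Omega_0$, and $\mathcal E^n=(\P^n_\vartheta)_{\vartheta>0}$. Let $Z$ be a standard Gaussian variable independent of $\cF$.

\begin{thm}\label{T2}
For every $\vartheta>0$ there are functions $(\mathcal S_n,I_n)$ of the data such that, under $\P^n_\vartheta$ and for $h_n\to h\in\R$,
\[
\log\frac{d\P^n_{\vartheta+h_nr_n}}{d\P^n_\vartheta}=h\,\mathcal S_n-\frac{h^2}2I_n+o_\P(1),\qquad(\mathcal S_n,I_n)\to(I_\vartheta^{1/2}Z,I_\vartheta)\ \text{ in law},
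\]
where $I_\vartheta$ is given by \eqref{new} and conditioned on $\Omega_0$. Consequently, for any estimators $\vartheta_n^*$ and any bounded continuous even function $\ell$ that is nondecreasing on $[0,\infty)$,
\begin{equation}\label{LAM}
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h|\le A}\E^n_{\vartheta+hr_n}\Big[\ell\Big(\frac{\vartheta^*_n-\vartheta-hr_n}{r_n}\Big)\Big]\ge\E\big[\ell(I_\vartheta^{-1/2}Z)\,\big|\,\Omega_0\big].
\end{equation}
If the path of $v$ is added to the data, the same statements hold with $\kappa^\star$ in place of $\kappa$.
\end{thm}

\subsubsection*{Construction of an efficient procedure}
The function $g_0$ should be replaced by $\overline\phi$, recentred by the drift $m_t$. We learn this function from past data. We use the score matching loss of Cox \cite{Cox} and Hyv\"arinen \cite{Hyv}, together with exponential weights \cite{CL}.

For all integers $K\ge9$ and $A\ge1$, consider the continuous functions of $(t,e_{-K},\dots,e_K)$ that vanish outside $[0,T]\times[-A,A]^{2K+1}$. Choose a countable, uniformly dense set of smooth ones. List all the chosen functions as $g_1=0,g_2,g_3,\dots$

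Derivatives are taken in $e$, with $\partial_l=\partial/\partial e_l$. We write $|\nabla g|$ and $|\nabla^2g|$ for the sums of the absolute values of the entries. Let $M_n$ be the largest $M\le\log n$ such that every $g_j$ with $j\le M$ depends only on $t$ and $(e_l)_{|l|\le D}$, and satisfies
\[
|g_j|+|\nabla g_j|+|\nabla^2g_j|\le w\log n .
\]
Then $M_n\to\infty$. Let $\check\beta$ be $\widehat\beta_2$ rounded down to a multiple of $2^{\lfloor\log_2\widehat\varsigma_n\rfloor}$, and let $\eta_n=(\log n)^{-8}$. For $i\in\cI_n$ and $j\le M_n$, put
\[
\Lambda_{ij}=x_i^2\,(g_j^2-2\partial_0g_j)(t_i,\ei(\check\beta)),\qquad
\pi_{ij}\propto\exp\Big(-\eta_n\sum_{l\in\cI_n,\ l\le i-2D-1}\Lambda_{lj}\Big),\qquad\sum_j\pi_{ij}=1 .
\]
Finally set $G_i=\sum_j\pi_{ij}\,g_j(t_i,\cdot)$ and
\[
\widetilde\beta=\check\beta+\Delta_n^{1/2}\,\frac{\sum_ix_i\,G_i(\ei(\check\beta))}{\sum_ix_i^2\,\partial_0G_i(\ei(\check\beta))},\qquad\widetilde\vartheta_n=\psi(\widetilde\beta).
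\]

\begin{thm}\label{T3}
Work under Assumptions~\ref{A1} and~\ref{A2}. On $\Omega_0$,
\[
r_n^{-1}(\widetilde\vartheta_n-\vartheta)\to I_\vartheta^{-1/2}Z\quad\text{stably in law.}
\]
In the experiment $\mathcal E^n$, the estimator $\widetilde\vartheta_n$ achieves equality in \eqref{LAM}.
\end{thm}

\begin{rk}
Neither estimator uses $\nu$, $\xi$ or $\varrho$. As in \cite{FGH}, the lower bound is proved for deterministic $\sigma$ and zero drift, and the same variance formula is then reached in the general model. The tuning of $\widetilde\vartheta_n$ is chosen for the proof, and we make no claim about its behaviour in small samples.
\end{rk}

\section{Proofs}\label{s:proofs}

\subsection{Preliminaries: localisation and limit theorems}

Convergence in probability and stable convergence are preserved by localisation and by absolutely continuous changes of measure. By stopping, we may assume that $c$, $1/c$, $b^j$ and $\lambda$ are bounded. By Girsanov's theorem,
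\[
B+\int\frac{b^1-b^2}{\sqrt c}\,dt,\qquad W+\int\frac\lambda\xi\,dt,\qquad W'-\frac\varrho{\sqrt{1-\varrho^2}}\int\frac\lambda\xi\,dt
\]
form a Brownian motion under an equivalent measure. This substitution leaves $\BL$ unchanged. We therefore assume $\lambda=0$ and $dU=\sqrt c\,dB$. The bounded drift $m$ in \eqref{reg} remains.

By pathwise uniqueness, $v$ is now a function of $W$. Let $\cG_t=\cF_t\vee\sigma(W,W')$. Then $B$ is a $(\cG_t)$-Brownian motion and $(R,\eps)$ is $\cG_0$-measurable. The $x_i$ are $(\cG_{t_i})$-martingale differences with uniformly sub-Gaussian conditional tails. In particular $\max_i|x_i|=O_\P(\sqrt{\log n})$.

Write $N=\Delta_n^{\nu-1}$, so that $r_n=(\Delta_n/N)^{1/2}$. The symbol $\Ot(u_n)$ means $O_\P(u_n(\log n)^C)$ for some $C$. A \emph{local functional} $\Phi$ is a function of $(R_u)_{-K-1\le u\le K}$ and $(\eps_l)_{|l|\le K}$ for some $K$. Its shift by $i$ is written $\Phi_i$.

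Let $t_i^-=t_{i-D-1}$, and let $c_i,m_i$ be the values of $c,m$ at $t_i^-$. Let $\overline c_i,\overline m_i$ be their averages over $[t_{i-1},t_i]$. Put $\zeta^i=(\eps_{i+l}+m_i)_{|l|\le D}$, which is $\cG_{t_i^-}$-measurable. By \eqref{reg},
\begin{equation}\label{res}
\widehat e_i(\beta+\tau\Delta_n^{1/2})=\eps_i+\overline m_i-\tau x_i .
\end{equation}
The function $H(e)=w(e)+e_0^2w(e)^2$ serves as an envelope. Elementary bounds give
\begin{equation}\label{env}
g_0^2+|\nabla g_0|+|\nabla^2g_0|\le CH,\qquad\frac{w(e+u)}{w(e)}\le C(1+|u|_\infty)^2,\qquad\frac{H(e+u)}{H(e)}\le C(1+|u|_\infty)^6 .
\end{equation}
We write $w_i=w(\eps^{(i)})$ and $H_i=H(\eps^{(i)})$. The next two lemmas are proved in the Appendix.

\begin{lem}\label{L:int}
We have $\Q[H(\eps)+H(\eps)^2\,|\,R_{-10}=y]\le C/(1+y)$. Hence $H(\eps)\in L^1(\Q)\cap L^2(\Q)$.
\end{lem}

\begin{lem}\label{L:lln}
\emph{(1)} Let $\Phi\in L^1(\Q)$ be local, and sum over $K+2\le i\le n-K$. Then $\E\sum_i|\Phi_i|\le CN\,\Q[|\Phi|]$ with $C$ independent of $\Phi$, and $N^{-1}\sum_{t_i\le t}\Phi_i\to\Q[\Phi]L_t$ in probability for every $t$.

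\emph{(2)} Let $\Phi(t,z)$ be local functionals with a common $K$, continuous in $(t,z)$, such that $\sup_{t\le T,|z|\le A}|\Phi(t,z)|$ is $\Q$-integrable for every $A$. Then, in probability,
\[
N^{-1}\sum_{i\in\cI_n,\ t_i\le t}c_i\,\Phi_i(t_i,m_i)\to\int_0^tc_u\,\Q[\Phi(u,z)]\big|_{z=m_u}\,dL_u .
\]
\end{lem}

Let $\omega_i$ be the oscillation of $m$ on $[t_i^-,t_{i+D}]$. For some $\delta>0$,
\begin{equation}\label{osc}
\max_i\big(|\overline c_i-c_i|+\omega_i\big)=O_\P(\Delta_n^\delta),\qquad\sum_iH_i\,\omega_i=O_\P(N^{1/2}\Delta_n^\delta).
\end{equation}
The bound for $c$ is immediate. For $m$, treat each $b^j$ separately and use $\sum_i(H_i+H_i^2)=O_\P(N)$. In case (i), $\max_i\omega_i=\Ot(\Delta_n^s)$ and $N\Delta_n^s=N^{1/2}\Delta_n^{s-(1-\nu)/2}$. In case (ii), the integral $\iint(b^j_t-b^j_u)^2|t-u|^{-1-2s'}dt\,du$ is almost surely finite for $1/2<s'<\min(s,1)$. The Sobolev embedding on each interval $[t_i^-,t_{i+D}]$ then gives $\sum_i\omega_i^2=\Ot(\Delta_n^{2s'-1})$, and the Cauchy-Schwarz inequality applies. These oscillation bounds are pathwise, so they survive stopping and the change of measure.

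\begin{lem}\label{L:clt}
Let $\gamma^n_i$ be $\cG_{t_{i-1}}$-measurable. Suppose that $N^{-1}\sum_{t_i\le t}c_i(\gamma^n_i)^2\to\Gamma_t$ in probability for every $t$, where $\Gamma_0=0$ and $d\Gamma\ll dL$. Then $N^{-1/2}\sum_i\gamma^n_ix_i\to\Gamma_T^{1/2}Z$ stably in law.
\end{lem}

\begin{proof}
The sum equals $\int_0^Th^n\,dB$ for a $(\cG_t)$-adapted $h^n$ with $\int_0^t(h^n)^2du\to\Gamma_t$. By the stable limit theorem \cite[Theorem IX.7.3]{JS}, the claim holds if also $\int_0^T|h^n|\,du\to0$ in probability. For $a>0$,
\[
\int_0^T|h^n|\le\Big(\mathrm{Leb}\{v<a\}\int_0^T(h^n)^2\Big)^{1/2}+\Big(T\int_0^T(h^n)^2\ind_{\{v\ge a\}}\Big)^{1/2}.
\]
The last term tends to $0$ because $d\Gamma$ does not charge the closed set $\{v\ge a\}$. Then let $a\to0$.
\end{proof}

Put $J=\int_0^Tc_t\,dL_t$ and $S_n(\Phi)=N^{-1/2}\sum_ix_i\Phi_i$. For local $\Phi\in L^2(\Q)$, Lemmas~\ref{L:lln} and~\ref{L:clt} give
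\begin{equation}\label{Sn}
\limsup_n\E[S_n(\Phi)^2]\le C\|\Phi\|^2,\qquad S_n(\Phi)\to\|\Phi\|J^{1/2}Z\ \text{ stably in law}.
\end{equation}

\begin{lem}\label{L:exp}
Let $\tau=\Ot(N^{-1/2})$ be random, and evaluate the residuals at $\beta+\tau\Delta_n^{1/2}$. Let $G_i$ be $\cF_{t_i^-}$-measurable $C^2$ functions of $(e_l)_{|l|\le D}$ with $G_i^2+|\nabla G_i|+|\nabla^2G_i|\le CH(\log n)^2$. Then
\begin{align}
\sum_ix_iG_i(\ei)+\tau\sum_ix_i^2\,\partial_0G_i(\ei)&=\sum_ix_iG_i(\zeta^i)+o_\P(N^{1/2}),\label{e1}\\
\sum_ix_i^2f_i(\ei)&=\sum_ic_if_i(\zeta^i)+o_\P(N)\quad\text{for }f_i=\partial_0G_i\text{ or }f_i=G_i^2.\label{e2}
\end{align}
\end{lem}

\begin{proof}
By \eqref{res} and \eqref{osc}, $\max_i|\ei-\zeta^i|_\infty=O_\P(\Delta_n^\delta)$, after decreasing $\delta$ if needed. By \eqref{env}, $H\le CH_i$ within distance $1$ of $\zeta^i$. Hence
\begin{equation}\label{e3}
\sum_ix_i^2|f_i(\ei)-f_i(\zeta^i)|\le\Ot(\Delta_n^\delta)\sum_i(H_i+H_i^2)=\Ot(N\Delta_n^\delta).
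\end{equation}
The martingale $\sum_i(x_i^2-\overline c_i)f_i(\zeta^i)$ is $\Ot(N^{1/2})$, since $\E\sum_iH_i^2\le CN$. With \eqref{osc}, this proves \eqref{e2}. Next, Taylor's formula gives
\[
\sum_ix_iG_i(\ei)=\sum_ix_iG_i(\zeta^i)-\tau\sum_{|l|\le D}\sum_ix_ix_{i+l}\,\partial_lG_i(\zeta^i)+\Ot(1)\sum_iH_i(\omega_i+\tau^2).
\]
The last term is $o_\P(N^{1/2})$ by \eqref{osc}. For $l\ne0$, the inner sum is a martingale in the index $\max(i,i+l)$, with second moment at most $CN(\log n)^4$. These terms contribute $\Ot(1)$. For $l=0$ use \eqref{e3}. This proves \eqref{e1}.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

Write $\widehat\beta_p=\beta+\tau_p\Delta_n^{1/2}$.

\medskip\noindent{\bf Step 1.} We have $\tau_0=\sum_{i=1}^nx_i(\eps_i+\overline m_i)/\sum_{i=1}^nx_i^2$. The numerator is $O_\P(n)$ because $\E\sum_{i=1}^n\eps_i^2=O(n^2)$, and the denominator is of exact order $n$. So $\tau_0=O_\P(1)$.

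Let $w_i(\tau)=w(\ei(\beta+\tau\Delta_n^{1/2}))$, which is $\cF_{t_{i-1}}$-measurable. By \eqref{env}, the ratios $w_i(\tau_0)/w_i$ and their inverses are $O_\P(\log n)$, uniformly in $i$. On $\Omega_0$, the sum $\sum_iw_i$ is of exact order $N$ by Lemma~\ref{L:lln}. Off $\Omega_0$ it is $O_\P(1)$, since Lemma~\ref{L:int} gives $\E[\ind_{\{\min v\ge a\}}\sum_iw_i]\le Cn\Delta_n/a$. This proves assertion (2).

\medskip\noindent{\bf Step 2.} By \eqref{res},
\[
\tau_1=\frac{\mathcal M(\tau_0)+\sum_ix_i(\overline m_i-m_i)w_i(\tau_0)}{\sum_ix_i^2w_i(\tau_0)},\qquad\mathcal M(\tau)=\sum_ix_i(\eps_i+m_i)w_i(\tau).
\]
For fixed $|\tau|\le A$, both $\mathcal M(\tau)$ and its derivative $\mathcal M'(\tau)$ are martingale sums, and
\[
w_i(\tau)+|w_i'(\tau)|\le C_A\big(1+\max_{1\le l\le9}|x_{i-l}|\big)^3w_i .
\]
Conditioning on $\cG_0$, we find $\E[\mathcal M(\tau)^2+\mathcal M'(\tau)^2]\le C_A\E\sum_iH_i\le C_AN$. Since $\sup_{|\tau|\le A}|\mathcal M|\le|\mathcal M(0)|+\int_{-A}^A|\mathcal M'|$, we get $\mathcal M(\tau_0)=O_\P(N^{1/2})$. The other term of the numerator is $o_\P(N^{1/2})$ by \eqref{osc}.

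The martingale $\sum_i(x_i^2-\overline c_i)w_i$ is $O_\P(N^{1/2})$, so $N^{-1}\sum_ix_i^2w_i\to\Q[w(\eps)]J$. On $\Omega_0$ the denominator is thus at least of order $N/\log n$. Therefore $\tau_1\ind_{\Omega_0}=\Ot(N^{-1/2})$.

\medskip\noindent{\bf Step 3.} Apply Lemma~\ref{L:exp} with $G_i=g_0$ and $\tau=\tau_1\ind_{\Omega_0}$, noting that $\partial_0g_0=w$. On $\Omega_0$,
\[
\frac{\widehat\beta_2-\beta}{r_n}=\frac{N^{-1/2}\sum_ix_ig_0(\zeta^i)+o_\P(1)}{N^{-1}\sum_ic_iw(\zeta^i)+o_\P(1)},\qquad
\frac{\widehat\varsigma_n}{r_n}=\frac{\big(N^{-1}\sum_ic_ig_0(\zeta^i)^2+o_\P(1)\big)^{1/2}}{N^{-1}\sum_ic_iw(\zeta^i)+o_\P(1)}.
\]
For $f=w$ and $f=g_0^2$, Lemma~\ref{L:lln} shows that $N^{-1}\sum_{t_i\le t}c_if(\zeta^i)$ converges to $\int_0^tc_u\Q[f(\eps+z)]|_{z=m_u}dL_u$. At $t=T$ this limit is finite, and positive on $\Omega_0$. Lemma~\ref{L:clt} and the delta method give assertion (1).\qed

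\subsection{Proof of Proposition~\ref{P1}}

Fix $s<s'<(1-\nu)/2$ and a smooth function $\varphi$ supported in $(1/2,1)$ with integral $1$. In both models take $X_0=0$, $c\equiv1$ and
\[
b^1_t=b^2_t=\Delta_n^{s'}\sum_{i=1}^nA_i\,\varphi(t/\Delta_n-i+1).
\]
Then $U=B$. Let $y_i,y_i'$ be the standardised increments of $B$ over the two halves of $[t_{i-1},t_i]$, so that $x_i=(y_i+y_i')/\sqrt2$.

In the first model the slope is $\beta$, and the $A_i$ are independent standard Gaussian and $\cF_0$-measurable. In the second the slope is $\beta+\Delta_n^{1/2+s'}$ and $A_i=-\sqrt2\,y_i$, which gives an adapted drift. The variable
\[
\Delta_n^{-1-s'}(\Delta^n_iX^2-\beta\Delta^n_iU-\Delta_n\eps_i)
\]
equals $A_i$ in the first model and $(y_i'-y_i)/\sqrt2$ in the second. In both cases these variables form a standard Gaussian vector independent of $(x,\eps)$. So the data have the same law. The H\"older norms are $O_\P(\Delta_n^{s'-s}\sqrt{\log n})$, and $\Delta_n^{1/2+s'}/r_n\to\infty$.\qed

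\subsection{Proof of Proposition~\ref{P2}}

By \cite[Corollary XI.1.8]{RY}, for $p=2u^2/\xi^2$,
\[
\Q[e^{-pV_0}\,|\,R_{-1}=y]=(\cosh u)^{-\nu}\exp(-2y\xi^{-2}u\tanh u).
\]
Integrating against $\mu$ gives $\Q[e^{-pV_0}]=\Gamma(\nu)(\xi^2/2)^\nu(u\sinh u)^{-\nu}$. Integrating this against $dp$ gives the formula for $\kappa^\star=\Q[V_0^{-1}]/(1-\varrho^2)$, which is finite since $\nu<1$. Integrating against $p\,dp$ gives $\Q[V_0^{-2}]<\infty$, hence $\phi\in L^4(\Q)$.

Given $R$ and $(\eps_l)_{l\ne0}$, the product $\eps_0\phi$ has mean $1$. So $\Q[g_0(\eps)\overline\phi]=\Q[g_0(\eps)\phi]=\Q[w(\eps)]>0$, and $\kappa>0$.

Finally, condition on $\eps$ and $(R_j)_{j\in\Z}$. Then $\eps_0-a_0$ is known and nonzero. The law of $V_0$ is its law under the squared Bessel bridge, reweighted by a positive Gaussian likelihood, so it is not a point mass. Hence $\phi$ is not a function of $\eps$, and $\kappa<\kappa^\star$.\qed

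\subsection{Proof of Theorem~\ref{T2}}

\subsubsection*{Preliminaries on the hidden volatility}
Let $\cT_K$ be generated by $\eps$ and by the $R_u$ with $u\notin(-K-1,K)$. Put $F^K=\Q[\phi\,|\,\cT_K]$. By the Markov property, $F^K$ is a function of $R_{-K-1}$, $R_K$ and $(\eps_l)_{|l|\le K}$, and this function does not depend on the initial law. Thus, under $\P$ and for $K+2\le i\le n-K$,
\begin{equation}\label{markov}
F^K_i=\E\big[\phi_i\,\big|\,\cF_{t_{i-K-1}},\ \eps,\ (R_u)_{u\ge i+K}\big].
\end{equation}
The next lemma says that distant values of the volatility do not help. It is proved in the Appendix.

\begin{lem}\label{L:forget}
We have $\|F^K-\overline\phi\|\to0$ as $K\to\infty$.
\end{lem}

\subsubsection*{Completion of the proof}
By \eqref{delta}, it suffices to prove LAMN for the alternatives $\beta+h_nr_n$, with information $\kappa J$. Let $\P^\star$ be the law of $(B,v,\BL)$ in the experiment, conditional on $\Omega_0$. Let $\P$ be the unconditioned law with $k=0$. Then $\P^\star\ll\P$, and the density $\mathcal D$ is a function of $(v,\BL)$. At the true value the data are equivalent to $(x,\eps)=(x_i,\eps_i)_{1\le i\le n}$. The $x_i$ are independent $\cN(0,\overline c_i)$ and independent of $(R,\eps)$. Limits in Steps 1 to 3 are taken under $\P$, and so hold under $\P^\star$ too.

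\medskip\noindent{\bf Step 1.} Suppose $v$ is observed. The alternative shifts the $i$th residual by $h_nN^{-1/2}x_i$. Under $\P^\star$, mean reversion adds $\varrho k\Delta_nV_i/\xi$ to $a_i$. The likelihood ratio $\cL_n$ therefore satisfies, for a constant $k'$,
\[
\log\cL_n=\frac{h_n}{N^{1/2}}\sum_{i=1}^nx_i(\phi_i-k'\Delta_n)-\frac{h_n^2}{2N}\sum_{i=1}^n\frac{x_i^2}{(1-\varrho^2)V_i}.
\]
The term in $k'$ tends to $0$. The indices outside $\cI_n$ are negligible, by Lemma~\ref{L:lln}(1), the continuity of $L$ and the tightness of $1/V_1$. Since $\Q[V_0^{-2}]<\infty$, we may replace $x_i^2$ by $\overline c_i$. Hence
\begin{equation}\label{complete}
\log\cL_n=hS_n(\phi)-\tfrac12h^2\kappa^\star J+o_\P(1).
\end{equation}
With \eqref{Sn}, this is LAMN for observed $v$.

\medskip\noindent{\bf Step 2.} Define two functions of the data,
\[
\overline S_n=\E[S_n(\phi)\,|\,x,\eps],\qquad J_n=\frac1{N\,\Q[w(\eps)]}\sum_ic_iw_i .
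\]
Then $J_n\to J$ in probability. By \eqref{markov}, $\overline S_n=\E[S_n(F^K)\,|\,x,\eps]$ for large $n$. Let $\gamma^K=\Q[\phi\,|\,(\eps_l)_{|l|\le K}]$ for $K\ge9$, so that $\gamma^K\to\overline\phi$ in $L^2(\Q)$. As $S_n(\gamma^K)$ is a function of the data, \eqref{Sn} and Lemma~\ref{L:forget} give
\begin{equation}\label{central}
\limsup_n\E\big[(S_n(F^K)-\overline S_n)^2\big]\le C\|F^K-\gamma^K\|^2\to0\quad\text{as }K\to\infty.
\end{equation}
It follows that $\overline S_n\to(\kappa J)^{1/2}Z$ stably in law.

\medskip\noindent{\bf Step 3.} We show that the hidden part of the score is asymptotically Gaussian given the data. We use the second moment argument for random projections of Diaconis and Freedman \cite{DF}. Fix $K$ and let $\chi=\phi-F^K$. Given $\eps$, let $(\chi_i')$ be an independent copy of $(\chi_i)$, independent of $x$. Write $\langle f,f'\rangle=N^{-1}\sum_i\overline c_if_if'_i$.

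By Lemma~\ref{L:lln}, both $\langle\chi,\chi\rangle$ and $\langle\chi',\chi'\rangle$ equal $\|\chi\|^2J_n+o_\P(1)$. By \eqref{markov}, $\E[\chi_i\chi_j\,|\,\eps]=0$ when $|i-j|>2K$. Since $\chi\in L^4(\Q)$,
\[
\E[\langle\chi,\chi'\rangle^2]=N^{-2}\sum_{i,j}\overline c_i\overline c_j\,\E\big[\E[\chi_i\chi_j\,|\,\eps]^2\big]\le C_KN^{-2}\,\E\sum_i\chi_i^4\to0 .
\]
Let $\Psi_n(u)=\E[e^{\mathrm iuS_n(\chi)}\,|\,x,\eps]$. Integrating over the Gaussian vector $x$, we obtain
\[
\E[\Psi_n(u)\,|\,\eps]=\E[e^{-u^2\langle\chi,\chi\rangle/2}\,|\,\eps],\qquad
\E[|\Psi_n(u)|^2\,|\,\eps]=\E[e^{-u^2\langle\chi-\chi',\chi-\chi'\rangle/2}\,|\,\eps].
\]
Hence $\Psi_n(u)-\exp(-u^2\|\chi\|^2J_n/2)\to0$ in $L^2$. Now $\|\chi\|^2\to\kappa^\star-\kappa$ as $K\to\infty$. By \eqref{central}, the law of $S_n(\phi)-\overline S_n$ given the data converges weakly, in probability, to $\cN(0,(\kappa^\star-\kappa)J)$.

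\medskip\noindent{\bf Step 4.} Put $Y_n=\exp(h\overline S_n-h^2\kappa J_n/2)$ and $\Sigma=h^2(\kappa^\star-\kappa)J$. By \eqref{complete} and Step 3, the $\P$-law of $\log(\cL_n/Y_n)$ given the data converges weakly, in probability, to $\cN(-\Sigma/2,\Sigma)$.

The same is true of its $\P^\star$-law. Indeed the continuous path $\int\sL\,d\BL$ determines $(v,\BL)$, because $v_t>0$ for almost every $t$. The data give this path on the grid. Approximating $\mathcal D$ in $L^1$ by bounded continuous functions of the path, we get $\E|\mathcal D-\E[\mathcal D\,|\,x,\eps]|\to0$. This quantity bounds the $\P^\star$-mean total variation distance between the two conditional laws.

The likelihood ratio of the data is $\overline\cL_n=\E^\star[\cL_n\,|\,x,\eps]$, as in Le Cam and Yang \cite{LY88}. The exponential has mean $1$ under $\cN(-\Sigma/2,\Sigma)$. By Fatou's lemma, $\overline\cL_n\ge Y_n-o_{\P^\star}(1)$. By Step 2, $Y_n$ converges in law under $\P^\star$ to a positive variable of mean $1$. Fatou's lemma again gives $\liminf\E^\star[\min(\overline\cL_n,Y_n)]\ge1$. Since $\E^\star[\overline\cL_n]=1$, we obtain $\E^\star[(\overline\cL_n-Y_n)_+]\to0$. Thus $\overline\cL_n/Y_n\to1$ in $\P^\star$-probability, which is the LAMN expansion.

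The limiting information is almost surely positive on $\Omega_0$. Inequality \eqref{LAM} is then the local asymptotic minimax theorem for LAMN families, see \cite{Jeg} or \cite[Section 6.6]{LY}.\qed

\subsection{Proof of Theorem~\ref{T3}}

In Steps 1 to 3 we replace $\check\beta$ by a deterministic sequence $\beta+O(r_n)$. Then $G_i$ is $\cF_{t_i^-}$-measurable. Lemma~\ref{L:exp} applies to $G_i$, and to $g_j(t_i,\cdot)$ for fixed $j$.

\medskip\noindent{\bf Step 1.} Let $|\Lambda_i|=\max_j|\Lambda_{ij}|$. We have $|\Lambda_i|\le3x_i^2(\log n)^2w(\ei)$, so $\sum_i|\Lambda_i|^2=O_\P(N(\log n)^6)$. Let $\pi^0_{ij}$ be the weights computed from all the losses with $l\le i-1$. Hoeffding's lemma gives the usual regret bound \cite[Section 2.2]{CL},
\[
\sum_i\sum_j\pi^0_{ij}\Lambda_{ij}\le\min_{j\le M_n}\sum_i\Lambda_{ij}+\frac{\log M_n}{\eta_n}+\frac{\eta_n}2\sum_i|\Lambda_i|^2 .
\]
Moreover $\sum_j|\pi_{ij}-\pi^0_{ij}|\le2\eta_n\sum_{l=1}^{2D}|\Lambda_{i-l}|$. Using $\pi$ instead of $\pi^0$ thus costs at most $4D\eta_n\sum_i|\Lambda_i|^2$. All these remainders are $o_\P(N)$. By convexity of the square and \eqref{e2}, for every fixed $j$,
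\begin{equation}\label{regret}
\sum_ic_i(G_i^2-2\partial_0G_i)(\zeta^i)\le\sum_ic_i(g_j^2-2\partial_0g_j)(t_i,\zeta^i)+o_\P(N).
\end{equation}

\medskip\noindent{\bf Step 2.} Fix $K$ and take $n$ so large that $D\ge K$. Gaussian integration by parts in $\eps_i$, followed by \eqref{markov}, gives
\[
\E[\partial_0G_i(\zeta^i)\,|\,\cF_{t_i^-}]=\E[G_i(\zeta^i)\phi_i\,|\,\cF_{t_i^-}]=\E[G_i(\zeta^i)F^K_i\,|\,\cF_{t_i^-}].
\]
The variables $c_i(\partial_0G_i(\zeta^i)-G_i(\zeta^i)F_i^K)$ are $\cF_{t_{i+D}}$-measurable, so they are orthogonal at lags larger than $2D$. Their second moments add up to $O(N(\log n)^2)$. Hence
\begin{equation}\label{stein}
\sum_ic_i\,\partial_0G_i(\zeta^i)=\sum_ic_i\,G_i(\zeta^i)F_i^K+o_\P(N),
\end{equation}
and likewise for $g_j$. Insert this in \eqref{regret}, complete the squares and apply Lemma~\ref{L:lln}:
\[
N^{-1}\sum_ic_i\big(G_i(\zeta^i)-F_i^K\big)^2\le\int_0^Tc_t\,\|g_j(t,\eps+z)-F^K\|^2\big|_{z=m_t}\,dL_t+o_\P(1).
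\]

We now optimise over $j$. For $K'\ge9$, bounded sets of values of $(\eps_l)_{|l|\le K'}$ have finite $\Q$-measure by Lemma~\ref{L:int}. So $\overline\phi$ is an $L^2(\Q)$-limit of continuous compactly supported functions $\gamma$ of such windows. For each $\gamma$ and each path of $m$, the map $(t,e)\mapsto\gamma(e-m_t)$ is a uniform limit of functions $g_j$ with a common compact support. The infimum over $j$ of the last integral is therefore at most $\|\overline\phi-F^K\|^2J$ almost surely. Taking the minimum over a large finite set of $j$, we conclude that
\begin{equation}\label{close}
N^{-1}\sum_ic_i\big(G_i(\zeta^i)-F_i^K\big)^2\le\|\overline\phi-F^K\|^2J+o_\P(1).
\end{equation}

\medskip\noindent{\bf Step 3.} By \eqref{e2}, \eqref{stein}, \eqref{close} and the Cauchy-Schwarz inequality,
\[
\Big|N^{-1}\sum_ix_i^2\,\partial_0G_i(\ei)-\|F^K\|^2J\Big|\le\|F^K\|\,\|\overline\phi-F^K\|\,J+o_\P(1).
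\]
By Lemma~\ref{L:forget}, the first term on the left converges to $\kappa J$. The difference $N^{-1/2}\sum_ix_iG_i(\zeta^i)-S_n(F^K)$ is a martingale sum, whose predictable bracket is at most a constant times the left side of \eqref{close}. Lenglart's inequality and \eqref{e1} now give, for every $a>0$,
\begin{equation}\label{final}
\lim_{K\to\infty}\limsup_{n\to\infty}\P\Big(\Omega_0\cap\Big\{\Big|\frac{\widetilde\beta-\beta}{r_n}-\frac{S_n(F^K)}{\kappa J}\Big|>a\Big\}\Big)=0 .
\end{equation}

\medskip\noindent{\bf Step 4.} We return to the random $\check\beta$ by Le Cam's discretisation argument. By Theorem~\ref{T1}, we have $r_n/A\le\widehat\varsigma_n\le Ar_n$ and $|\widehat\beta_2-\beta|\le Ar_n$ on $\Omega_0$, outside an event whose probability is small for large $A$ and $n$. In that case $\check\beta$ is a multiple of $2^{\lfloor\log_2(r_n/A)\rfloor}$ within $2Ar_n$ of $\beta$. There are at most $8A^2+1$ such points, and they are deterministic. A union bound extends \eqref{final} to $\check\beta$.

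The stable convergence follows from \eqref{final}, \eqref{Sn}, Lemma~\ref{L:forget} and \eqref{delta}. In $\mathcal E^n$, \eqref{final} and \eqref{central} give $r_n^{-1}(\widetilde\beta-\beta)=\overline S_n/(\kappa J_n)+o_{\P^\star}(1)$. By Theorem~\ref{T2} and Le Cam's third lemma, the normalised error of $\widetilde\vartheta_n$ has the same limit law under $\P^n_{\vartheta+h_nr_n}$ for every convergent sequence $h_n$. This gives equality in \eqref{LAM}.\qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{L:int}}

Let $V_*=\min_{1\le l\le9}V_{-l}$, and let $Y$ be chi-square with $9$ degrees of freedom, so that $\E[Y^{-4}]<\infty$. By Anderson's inequality, for $0<p\le4$,
\[
\Q[w(\eps)^p\,|\,R]\le\E\big[(1+(1-\varrho^2)zY)^{-p}\big]\big|_{z=V_*}\le C(1+V_*)^{-p}.
\]
Given $R_{-10}=y$, the process $R$ leaves $(y/2,2y)$ before time $0$ with probability at most $Ce^{-y/C}$, by the exponential martingale inequality. So for every $p>0$ the conditional mean of $(1+V_*)^{-p}$ is at most $C_p(1+y)^{-p}$. That of $|\eps_0|^{2p}$ is at most $C_p(1+y)^p$. Since $\eps_0$ and $w(\eps)$ are independent given $R$, the Cauchy-Schwarz inequality gives the first claim. The second follows because $\int(1+y)^{-1}\mu(dy)<\infty$ for $\nu<1$.\qed

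\subsection{Proof of Lemma~\ref{L:lln}}

\subsubsection*{The first part of the result}
The transition density of $R$ with respect to $\mu$ is \cite[Section XI.1]{RY}
\[
q_u(x,y)=\frac1{2t}(xy)^{(1-\nu)/2}e^{-(x+y)/2t}\,\mathrm I_{\nu-1}(\sqrt{xy}/t),\qquad t=\xi^2u/4,
\]
where $\mathrm I$ is the modified Bessel function. It is positive, symmetric and continuous on $[0,\infty)^2$, and $q_u(x,y)=u^{-\nu}q_1(x/u,y/u)$. Put $p=(1/2-\nu)_+$. From $z^{1-\nu}\mathrm I_{\nu-1}(z)\le C(1+z)^pe^z$ we get
\begin{equation}\label{kernel}
q_1(x,y)\le C(1+\sqrt{xy})^pe^{-2(\sqrt x-\sqrt y)^2/\xi^2}\le C'(1+x)^p .
\end{equation}
Since $\nu+p<1$,
\[
\sum_{u=1}^n\sup_yq_u(v_0/\Delta_n,y)\le C\sum_{u=1}^nu^{-\nu}(n/u)^p\le CN.
\]
The Markov property at the left end of the window of $\Phi_i$ gives the moment bound.

The local time of $R$ on $[-1,0]$ is a local functional. Its integral is $\int\!\int_0^1q_u(y,0)\,du\,\mu(dy)=1$, and its shift by $i$ is $N(L_{t_i}-L_{t_{i-1}})$. The convergence holds for this functional, so we may assume $\Q[\Phi]=0$. By the moment bound and density, we may also assume that $\Phi$ is bounded and vanishes unless $R_{-K-1}\le A$.

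Then $f(y)=\Q[\Phi\,|\,R_{-K-1}=y]$ is bounded, is supported in $[0,A]$, and has $\int f\,d\mu=0$. By continuity and \eqref{kernel},
\[
\delta_u:=\sup_x\Big|\int q_u(x,y)f(y)\mu(dy)\Big|\le Cu^{-\nu}\sup_{x\ge0,\ y\le A/u}|q_1(x,y)-q_1(x,0)|=o(u^{-\nu}).
\]
For $j-i>2K+1$, the Markov property gives $|\E[\Phi_i\Phi_j]|\le\delta_{j-i-2K-1}\E|\Phi_i|$. Hence
\[
\E\Big[\Big(\sum_{t_i\le t}\Phi_i\Big)^2\Big]\le\Big(C+2\sum_{u=1}^n\delta_u\Big)\sum_i\E|\Phi_i|=o(N^2).
\]

\subsubsection*{The second part of the result}
Apply the first part to the positive and negative parts of $\Phi$. The random measures with mass $\Phi_i/N$ at $t_i$ then converge weakly, in probability, to $\Q[\Phi]\,dL$. Removing the indices outside $\cI_n$ does not change the limit, since $L$ is continuous. As $c$ and $m$ are continuous, the claim follows for $\Phi(t,z)=f(t,z)\Phi$ with $f$ continuous and deterministic.

A partition of unity approximates a general $\Phi(t,z)$ by finite sums of such products. The error is bounded by the modulus of continuity of $\Phi$ on a compact set. This modulus is a local functional, and its integral tends to $0$ with the mesh by dominated convergence. The moment bound completes the proof.\qed

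\subsection{Proof of Lemma~\ref{L:forget}}

For ergodic hidden chains with an invariant probability, results of this type are due to van Handel \cite{vH}. Here we combine recurrence with an exchange of two copies, in the spirit of van den Berg \cite{vdB}.

\medskip\noindent{\bf Step 1.} Let $\Q_2$ be the law of $(\eps,R,R')$, where $R$ and $R'$ are independent copies given $\eps$. It is $\sigma$-finite and shift-invariant. The set $\{R_0\le1\}$ has finite measure. Almost every orbit visits it infinitely often, because $R$ returns to $0$ at arbitrarily large times and then stays below $1$ for a unit of time with a fixed positive probability.

By Maharam's recurrence theorem the shift is therefore conservative. By Halmos' theorem, every measurable function $p>0$ then satisfies
\begin{equation}\label{halmos}
\sum_{j\ge1}p_j=\sum_{j\le-1}p_j=\infty\qquad\Q_2\text{-almost everywhere},
\end{equation}
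where $p_j$ is the shift of $p$ by $j$. See \cite[Section 1.1]{Aar} for both theorems.

\medskip\noindent{\bf Step 2.} Let $f(x,y,e)>0$ be the density of $(R_1,\eps_1)$ given $R_0=x$, with respect to $\mu(dy)\,de$. Put
\[
A_j=f(R_{j-1},R_j,\eps_j)f(R'_{j-1},R'_j,\eps_j),\qquad A_j^\times=f(R_{j-1},R'_j,\eps_j)f(R'_{j-1},R_j,\eps_j).
\]
Given $(\eps,R,R')$, mark the bonds $[j-1,j]$ independently, with probabilities $p_j=\min(1,A_j^\times/A_j)>0$. Let $E_K$ be the event that some bond with $-K\le j\le-1$ and some bond with $1\le j\le K$ are marked. By \eqref{halmos} and the Borel-Cantelli lemma, $E_K^c$ decreases to a null set.

Condition on $\cT_K\vee\cT_K'$, where primes refer to $R'$. The values $(R_j,R_j')_{-K\le j<K}$ and the marks of the bonds $|j|\le K$ have a joint density proportional to a product over these bonds. A marked bond contributes $\min(A_j,A_j^\times)$, and an unmarked one contributes $(A_j-A_j^\times)_+$. Both factors are unchanged if $R$ and $R'$ are exchanged at both ends of the bond. The first is also unchanged if they are exchanged at one end only.

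On $E_K$, take the marked bonds $j\le-1$ and $j'\ge1$ nearest to $0$. Exchange $R$ and $R'$ at the sites $j,\dots,j'-1$, and keep the marks. This is a measure-preserving involution of $E_K$, and it exchanges the copies at the sites $-1$ and $0$. So for any bounded function $\Phi$ of $(R_{-1},R_0,\eps_0)$,
\[
\big|\Q[\Phi\,|\,\cT_K]-\Q[\Phi\,|\,\cT_K]'\big|\le2\sup|\Phi|\ \Q_2(E_K^c\,|\,\cT_K\vee\cT_K').
\]

\medskip\noindent{\bf Step 3.} Integrate this inequality against the finite measure $w(\eps)\Q_2$. The right side tends to $0$. Averaging over $R'$ and using Jensen's inequality, we get $\Q[\Phi\,|\,\cT_K]\to\Q[\Phi\,|\,\eps]$ in $L^1(w(\eps)\Q)$. By truncation this also holds for $\Phi=F^0$, so $F^K\to\overline\phi$ in $L^1(w(\eps)\Q)$. The $F^K$ are orthogonal projections of $\phi$ onto decreasing subspaces of $L^2(\Q)$, so they converge in $L^2(\Q)$. The limit must be $\overline\phi$.\qed

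\begin{thebibliography}{99}

\bibitem{Aar} J. Aaronson. \emph{An Introduction to Infinite Ergodic Theory}. American Mathematical Society, 1997.

\bibitem{BKT} M. Ben Alaya, A. Kebaier and N. K. Tran. Local asymptotic properties for Cox-Ingersoll-Ross process with discrete observations. arXiv:1708.07070.

\bibitem{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.} 152, 1993.

\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26, 1998.

\bibitem{BS} A. N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

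\bibitem{CS} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

\bibitem{Cox} D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 1985.

\bibitem{DF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.

\bibitem{dR} M. du Roy de Chaumaray. Weighted least squares estimation for the subcritical Heston process. arXiv:1509.09167.

\bibitem{FGH} O. F\'eron, P. Gruet and M. Hoffmann. Efficient volatility estimation in a two-factor model. arXiv:1811.10241.

\bibitem{vH} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37, 2009.

\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

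\bibitem{J98} J. Jacod. Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34, 1998.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{Jeg} P. Jeganathan. Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. \emph{Sankhy\=a Ser. A} 45, 1983.

\bibitem{LY88} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 1988.

\bibitem{LY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, 2000.

\bibitem{LTT} J. Li, V. Todorov and G. Tauchen. Adaptive estimation of continuous-time regression models using high-frequency data. \emph{J. Econometrics} 200, 2017.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

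\bibitem{Sar} A. Sarantsev. Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\end{thebibliography}

\end{document}
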